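# Gaussian Approximation for Mean Curves of Functional and Longitudinal Data: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lou and Wu showed that the normalized maximum deviation of the local linear estimator of a mean curve is close in distribution to the supremum of a Gaussian process, whether the curves are sampled sparsely or densely. We give a short self-contained proof under their smoothness, nondegeneracy and moment assumptions, with a weaker requirement on the bandwidth $b$. In place of a high-dimensional central limit theorem, we use one Lindeberg replacement based on the identity $(1+u)(1-u+u^2)=1+u^3$. We also obtain their companion theorem on the leading stochastic term, provided that $\log(1/b)=O(\log n)$. This proviso is automatic in the theorem on the estimator. It is absent from the printed companion theorem, which we show to be false without a lower bound on $b$.

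*Key words and phrases:* Functional data analysis; Gaussian approximation; Lindeberg method; Local linear smoothing; Simultaneous confidence bands.

## 1. Introduction

In functional and longitudinal studies, each of $n$ subjects contributes a random curve that is seen only at finitely many times and with noise. The usual model is

$$Y_{ij}=\mu(t_{ij})+\nu_i(t_{ij})+\varepsilon_{ij},\qquad 1\le j\le m_i,\quad 1\le i\le n. \tag{1.1}$$

Here $\mu$ is the mean curve on a compact interval, which we rescale to $\mathcal T=[0,1]$. The $\nu_i$ are i.i.d. centered measurable processes with covariance function $\gamma$, the times $t_{ij}$ are i.i.d. with density $f$, and the errors $\varepsilon_{ij}$ are i.i.d. with mean zero and variance $\sigma_\varepsilon^2$. The three families are independent. The counts $m_i\ge1$ are deterministic and may depend on $n$.

A simultaneous confidence band for $\mu$ requires the distribution of the maximum deviation of an estimator. Degras (2011) treated dense designs, and Ma et al. (2012) and Zheng et al. (2014) treated sparse ones. Lou and Wu (2026) obtained one Gaussian approximation covering both, for the local linear estimator of Li and Hsing (2010). They rely on the high-dimensional central limit theory of Chernozhukov et al. (2013, 2017). Cai and Hu (2024) proved a unified result for spline and series estimators by strong approximation.

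The closest short argument that we know is due to Bastian (2026), for curves observed directly on a grid. It composes a smooth maximum with a cutoff, bounds three derivatives, and controls each Taylor remainder by the supremum norm of a summand. That control is too crude for sparse designs. When $m_i=1$ and the bandwidth is $b$, the third moments of these norms sum to order $(nb^3)^{-1/2}$, which need not vanish under the conditions of Lou and Wu. Sharp general bounds are now available (Chernozhukov et al., 2026), but their proofs are long.

Our goal is to prove the theorem of Lou and Wu from textbook facts. Two observations make this short. First, the last of the three terms in their bandwidth condition already forces the pointwise Lyapunov ratio to decay like a *power* of $n$. We can therefore lose a small power of $n$ in the Gaussian comparison. Second, with that much room we can use a test function whose increments are given by an exact geometric series. We then need no multivariate derivative bounds, interpolation, recentering of truncated variables or empirical process inequalities. The same comparison also controls the remainder terms of the estimator.

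Several ingredients are borrowed. Replacement is due to Lindeberg (1922), and Chatterjee (2005) applied it to smooth maxima and to resolvents of random matrices. Our expansion is a scalar version of the familiar resolvent expansion. The test function is the multinomial logistic function used by McFadden (1989) and Chernozhukov et al. (2026, eq. (12)). Lemma 2 reproduces an argument of Chernozhukov et al. (2015), and Lemma 3 adapts the leave-one-out argument of Rosenthal (1970).

Section 2 states the results and compares their hypotheses with the original ones. Section 3 concludes, and Section 4 contains the proofs.

Throughout, $L=\log n$, $\|X\|_2=(\mathbb EX^2)^{1/2}$, $x_+=\max(x,0)$, and $\mathbb I\{\cdot\}$ is an indicator. The Kolmogorov distance is $d_K(A,B)=\sup_y|\mathbb P(A\le y)-\mathbb P(B\le y)|$. Constants denoted by $C$ or implicit in $\lesssim$ and $\asymp$ do not depend on $n$, $i$ or $t$, and inequalities are asserted for large $n$.

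## 2. Theoretical properties

### 2.1 Local linear smoothing

Let $K$ be a kernel, $b=b_n\to0$ and $K_b(u)=K(u/b)/b$. Put

$$S_k(t)=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}K_b(t_{ij}-t)\Big(\frac{t_{ij}-t}{b}\Big)^k,$$

and define $R_k(t)$ by inserting the factor $Y_{ij}$ in each term. The local linear estimator is

$$\widehat\mu_b=\frac{R_0-R_1S_1/S_2}{\widetilde f_b},\qquad\text{where }\ \widetilde f_b=S_0-\frac{S_1^2}{S_2}. \tag{2.1}$$

The following assumptions are those of Lou and Wu, with the same numbering.

**Assumption 1.** On $\mathcal T$, the density $f$ is Lipschitz and bounded away from zero and infinity.

**Assumption 2.** Both $\sup_t|\nu_1(t)|$ and $|\varepsilon_{11}|$ have finite moments of some order $q>3$.

**Assumption 3.** $K$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

**Assumption 4.** Both $\sigma_\varepsilon^2$ and $\inf_t\gamma(t,t)$ are at least some $\gamma_0>0$.

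**Assumption 5.** For some $\alpha>0$, $|\gamma(t+h,s)-\gamma(t,s)|\le C|h|^\alpha$ whenever $s,t,t+h\in\mathcal T$.

**Assumption 6.** $\mu\in C^2(\mathcal T)$.

### 2.2 Variance function

The leading stochastic term of $\widetilde f_b(\widehat\mu_b-\mu)$ is $\bar\eta_n=n^{-1}\sum_i\eta_i$, where

$$\eta_i(t)=\frac1{m_i}\sum_{j=1}^{m_i}K_b(t_{ij}-t)\{\nu_i(t_{ij})+\varepsilon_{ij}\}.$$

Let $\sigma^2(t)=\operatorname{var}\{\sqrt n\,\bar\eta_n(t)\}$, $V_\ell=n^{-1}\sum_im_i^{-\ell}$ and $\vartheta^2=1+V_1/b$. Expanding the square gives

$$\begin{aligned}\operatorname{var}\{\eta_i(t)\}={}&\frac1{m_i}\int_{\mathcal T}K_b^2(u-t)\{\gamma(u,u)+\sigma_\varepsilon^2\}f(u)\,du\\&+\Big(1-\frac1{m_i}\Big)\iint_{\mathcal T^2}K_b(u-t)K_b(v-t)\gamma(u,v)f(u)f(v)\,du\,dv.\end{aligned}$$

For small $b$, one half of $[t-b,t+b]$ lies in $\mathcal T$, and $\gamma(u,v)\ge\gamma_0/2$ when $|u-v|\le2b$. The two integrals are thus of exact orders $1/b$ and $1$. Hence, uniformly on $\mathcal T$,

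$$\sigma^2(t)\asymp V_1/b+1-V_1\asymp\vartheta^2,\qquad 1\le\vartheta^2\le2/b. \tag{2.2}$$

With $\kappa_k=\int u^kK(u)\,du$ and $r=\kappa_2\mu''f/2$, the two normalized processes of interest are

$$\sqrt n\,\bar\pi_n(t)=\frac{\sqrt n\,\bar\eta_n(t)}{\sigma(t)},\qquad Z_b(t)=\frac{\widetilde f_b(t)\{\widehat\mu_b(t)-\mu(t)\}-b^2r(t)}{\sigma(t)/\sqrt n}.$$

We set $Z_b(t)=0$ if a denominator in (2.1) vanishes.

### 2.3 Asymptotic distributions

Let $\mathcal G$ be the continuous centered Gaussian process with the covariance function of $\sqrt n\,\bar\pi_n$. Our basic condition is

$$(\log n)^{q/2}\Delta\to0,\qquad\text{where }\ \Delta=\frac{V_{q-1}}{n^{q/2-1}(b\vartheta)^q}. \tag{2.3}$$

**Theorem 1.** *Let Assumptions 1–5 and (2.3) hold, and let $\log(1/b)=O(\log n)$. Then for $I=\mathcal T$, and more generally for any sequence of compact intervals $I\subset\mathcal T$,*

$$d_K\Big(\sup_{t\in I}\sqrt n\,|\bar\pi_n(t)|,\ \sup_{t\in I}|\mathcal G(t)|\Big)\to0.$$

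The main result concerns the estimator on the interior $\mathcal T_b=[b,1-b]$.

**Theorem 2.** *Let Assumptions 1–6 and (2.3) hold, and let*

$$\frac{nb^4\log n}{\vartheta^2}=O(1),\qquad\frac{(\log n)^3}{nb}\to0. \tag{2.4}$$

*Then for $I=\mathcal T_b$, and more generally for any sequence of compact intervals $I\subset\mathcal T_b$,*

$$d_K\Big(\sup_{t\in I}|Z_b(t)|,\ \sup_{t\in I}|\mathcal G(t)|\Big)\to0.$$

**Remark 1.** In place of (2.3), Lou and Wu assume

$$\frac{\bar\sigma^2L^4}{n}+\frac{(V_2/b^2+1)^2L^7}{n\vartheta^6}+\frac{L^{3q/2-1}W}{n^{q/2-1}}\to0, \tag{2.5}$$

where $m_\diamond=\min_im_i$, $\bar\sigma^2=(m_\diamond^{-1}+b)/(b\vartheta^2)$ and $W=\vartheta^{-q}\min\{V_{q-1}(L/b)^q+1,\ b^{-q}\}$. Since $V_{q-1}\le1$, we have $W\ge V_{q-1}(b\vartheta)^{-q}$. So the last term of (2.5) alone implies (2.3), and Theorem 2 contains their Theorem 2 in full. When all $m_i=m$, condition (2.3) reads

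$$\frac{\log n}{(nm)^{1-2/q}(mb+1)b}\to0.$$

Their sufficient condition (2.10) has $(\log n)^{5-2/q}$ in the numerator.

**Remark 2.** The restriction $\log(1/b)=O(\log n)$ follows from (2.4). It also follows from (2.3) whenever $m_\diamond$ grows at most polynomially, because $\Delta\ge m_\diamond^{1-q}(2nb)^{-q/2}$. It does not appear in Theorem 1 of Lou and Wu as printed in their preprint. The next result shows that some such restriction must be read into that statement. It is related to the failure of the central limit theorem in $C[0,1]$ under second-moment increment conditions (Hahn, 1977).

**Proposition 1.** *There are a model satisfying Assumptions 1–6, counts $m_i$ and bandwidths $b\to0$ such that (2.5) holds and*

$$d_K\Big(\sup_{t\in\mathcal T}\sqrt n\,|\bar\pi_n(t)|,\ \sup_{t\in\mathcal T}|\mathcal G(t)|\Big)\to1.$$

## 3. Conclusions

Under Assumptions 1–6, (2.3) and (2.4), the Gaussian approximation for the local linear estimator has an elementary proof that never separates sparse from dense designs. The comparison behind it, Lemma 1, is limited to polynomial dimension and a polynomially small Lyapunov ratio, and this problem supplies both. We have not considered rates of convergence, or the further results of Lou and Wu on limiting regimes, variance estimation and the bootstrap.

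## 4. Supplementary Material

### S1. Three lemmas

Write $A_n\simeq B_n$ if the Lévy distance between the laws of $\sqrt LA_n$ and $\sqrt LB_n$ tends to zero. This means that for each $\theta>0$, all large $n$ and all $y$,

$$\mathbb P(A_n\le y-\theta/\sqrt L)-\theta\le\mathbb P(B_n\le y)\le\mathbb P(A_n\le y+\theta/\sqrt L)+\theta.$$

This is an equivalence relation, and it holds whenever $A_n-B_n=o_{\mathbb P}(L^{-1/2})$. If $A_n\simeq B_n$ and $B_n$ has a density bounded by $C\sqrt L$, then $d_K(A_n,B_n)\to0$.

**Lemma 1.** *For each $n$, let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^p$, where $\log p=O(L)$. Let $G$ be centered Gaussian with the covariance matrix of $\Xi=\sum_i\xi_i$. Suppose that, for some fixed $c>0$ and every $\theta>0$,*

$$\Gamma:=\sum_i\max_k\mathbb E|\xi_{ik}|^3=O(n^{-c}),\qquad\sum_i\mathbb P\Big(\max_k\xi_{ik}>\theta/\sqrt L\Big)\to0.$$

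*Then $\max_k\Xi_k\simeq\max_kG_k$.*

*Proof.* Fix $\theta>0$, and put $\delta=\theta/\sqrt L$, $\beta=cL/(4\delta)$ and $B=e^{\beta\delta}=n^{c/4}$. For $y\in\mathbb R$ let

$$H(x)=\Big\{1+\sum_{k=1}^pe^{\beta(x_k-y)}\Big\}^{-1}\in(0,1).$$

Fix $x,h\in\mathbb R^p$. The weights $\omega_k=H(x)e^{\beta(x_k-y)}$ sum to less than one. Write $\langle v\rangle=\sum_k\omega_kv_k$, with functions of vectors taken coordinatewise, and put

$$v=\beta h,\qquad u=\langle e^v-1\rangle,\qquad z=\langle|v|^3\rangle^{1/3}.$$

By the definition of $H$, we have $H(x)=(1+u)H(x+h)$. Multiplying by $1-u+u^2$ gives

$$H(x+h)=H(x)(1-u+u^2)-u^3H(x+h). \tag{S1.1}$$

We compare this with the following quadratic polynomial in $h$:

$$Q_x(h)=H(x)\big\{1-\langle v\rangle-\langle v^2\rangle/2+\langle v\rangle^2\big\}.$$

Hölder's inequality gives $\langle|v|\rangle\le z$ and $\langle v^2\rangle\le z^2$. If $\max_kh_k\le\delta$, Taylor's formula for the scalar exponential yields

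$$|u|\le Bz,\qquad|u-\langle v\rangle|\le Bz^2/2,\qquad|u-\langle v\rangle-\langle v^2\rangle/2|\le Bz^3/6.$$

In that case $|u^2-\langle v\rangle^2|\le B^2z^3$, and (S1.1) gives $|H(x+h)-Q_x(h)|\le3B^3z^3$. For arbitrary $h$, the same difference is at most $1+z+3z^2/2\le4+4z^3$. Hence, for all $x$ and $h$,

$$|H(x+h)-Q_x(h)|\le4(B\beta)^3\langle|h|^3\rangle+4\,\mathbb I\{\max_kh_k>\delta\}. \tag{S1.2}$$

Let $g_i$ be centered Gaussian with the covariance matrix of $\xi_i$, all $2n$ vectors being independent. Then

$$\mathbb EQ_x(g_i)=\mathbb EQ_x(\xi_i),\qquad\mathbb E|g_{ik}|^3\le2\,\mathbb E|\xi_{ik}|^3,\qquad\operatorname{var}(g_{ik})\le\Gamma^{2/3}.$$

Replace the $\xi_i$ by the $g_i$ one at a time. At step $i$, condition on $x=\sum_{l<i}g_l+\sum_{l>i}\xi_l$, which fixes the weights, and apply (S1.2) with $h=\xi_i$ and $h=g_i$. Summing over $i$ shows that $|\mathbb EH(\Xi)-\mathbb EH(G)|$ is at most

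$$12(B\beta)^3\Gamma+4\sum_i\mathbb P\Big(\max_k\xi_{ik}>\delta\Big)+4np\exp\Big(-\frac{\delta^2}{2\Gamma^{2/3}}\Big).$$

This bound does not involve $y$. Its first term is $O(n^{-c/4}L^{9/2})$, and the other two also tend to zero.

Finally, let $d=\log(np)/\beta$. Then $d\le C\theta/\sqrt L$ with $C$ independent of $\theta$, and

$$\mathbb I\{\max_kx_k\le y-d\}-1/n\le H(x)\le\mathbb I\{\max_kx_k\le y+d\}+1/n.$$

So $\mathbb P(\max_k\Xi_k\le y-d)\le\mathbb P(\max_kG_k\le y+d)+o(1)$ uniformly in $y$, and likewise with $\Xi$ and $G$ interchanged. Since $\theta$ is arbitrary, the lemma follows. ∎

**Lemma 2.** *If $G_1,\dots,G_p$ are jointly Gaussian and each is $N(0,1)$, then $M=\max_kG_k$ has a density bounded by $1+\sqrt{2\log p}$.*

*Proof.* Delete repeated coordinates, so that ties have probability zero, and let $c_{kl}=\mathbb EG_kG_l\le1$. Denote the standard normal density and distribution function by $\phi$ and $\Phi$. The vector $(G_l-c_{kl}G_k)_l$ is independent of $G_k$. Splitting according to the maximizing index therefore shows that $M$ has density $\phi\psi$, where

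$$\psi(y)=\sum_k\mathbb P\{G_l-c_{kl}G_k\le(1-c_{kl})y\ \text{ for all }l\}.$$

The function $\psi$ is nondecreasing, so $\psi(y)\{1-\Phi(y)\}\le\mathbb P(M>y)\le1$. The Mills ratio bound $\phi(y)/\{1-\Phi(y)\}\le1+y_+$ now settles the case $y\le\sqrt{2\log p}$. For larger $y$, we have $\phi(y)\psi(y)\le p\,\phi(y)\le1$. ∎

**Lemma 3.** *Let $\ell\ge2$, and let $U=\sum_{j=1}^mw_j$ be a sum of independent nonnegative variables with finite $\ell$th moments. Then*

$$\mathbb E(U-2^{\ell-2}\mathbb EU)_+^\ell\le2^{\ell-2}\sum_j\mathbb Ew_j^\ell.$$

*Proof.* Put $a=2^{\ell-2}\mathbb EU$, $F=(U-a)_+$ and $F_j=(U-w_j-a)_+$. Then $F_j$ is independent of $w_j$, and $F_j\le F\le w_j+F_j$. Therefore

$$\mathbb EF^\ell+a\,\mathbb EF^{\ell-1}=\sum_j\mathbb E(w_jF^{\ell-1})\le2^{\ell-2}\sum_j\mathbb E\{w_j(w_j^{\ell-1}+F_j^{\ell-1})\}\le2^{\ell-2}\sum_j\mathbb Ew_j^\ell+a\,\mathbb EF^{\ell-1}.$$

Cancel the common term. ∎

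### S2. Proof of Theorem 1

We allow a general kernel so that the result also applies to the remainders in Theorem 2. Let $J$ be a fixed Lipschitz function on $\mathbb R$ vanishing outside $[-1,1]$. Let either $e_{ij}=\nu_i(t_{ij})+\varepsilon_{ij}$ for all $i,j$, or $e_{ij}=1$ for all $i,j$. With $a_i=1/(m_ib)$, define

$$\zeta_i(t)=a_i\sum_{j=1}^{m_i}J\Big(\frac{t_{ij}-t}b\Big)e_{ij},\qquad\xi_i(t)=\frac{\zeta_i(t)-\mathbb E\zeta_i(t)}{\sqrt n\,\sigma(t)},\qquad\Xi=\sum_i\xi_i.$$

**Lemma 4.** *Under the conditions of Theorem 1, there are a continuous centered Gaussian process $G$ with the covariance function of $\Xi$, and a finite set $D\subset I$ with $\log|D|=O(L)$, such that*

$$\sup_I|\Xi|\simeq\max_D|G|\simeq\sup_I|G|.$$

*Moreover, $\sup_I|\Xi|=O_{\mathbb P}(\sqrt L)$.*

*Proof. Step 1: moments.* Put $s_n=\sqrt n\,\vartheta$, so that

$$s_n^2=\sum_i(1+a_i)\ge n,\qquad s_n^q\Delta=\sum_im_ia_i^q.$$

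For $l=0,\dots,\lfloor1/b\rfloor$, let

$$U_{il}=a_i\sum_j(1+|\varepsilon_{ij}|)\,\mathbb I\{|t_{ij}-lb|\le2b\}.$$

Then $\mathbb EU_{il}\lesssim1$. For $\ell\in\{2,3,q\}$, Lemma 3 gives

$$\mathbb E(U_{il}-C)_+^\ell\lesssim a_i^\ell m_ib=a_i^{\ell-1}.$$

With $l=\lfloor t/b\rfloor$, we have $|\zeta_i(t)|\lesssim(1+\sup|\nu_i|)\,U_{il}$, and the two factors are independent. Also, $\max_lU_{il}^q\lesssim1+\sum_l(U_{il}-C)_+^q$, where the sum has $O(1/b)$ terms and $1/b=m_ia_i$. By (2.2), it follows that

$$\sup_t\mathbb E|\xi_i(t)|^\ell\lesssim\frac{1+a_i^{\ell-1}}{s_n^\ell},\qquad\mathbb E\sup_t|\xi_i(t)|^q\lesssim\frac{1+m_ia_i^q}{s_n^q}. \tag{S2.1}$$

The case $\ell=2$ gives $\|\Xi(t)\|_2\lesssim1$. Markov's inequality and (2.3) give, for each $\theta>0$,

$$\sum_i\mathbb P\Big(\sup_t|\xi_i(t)|>\theta/\sqrt L\Big)\lesssim\theta^{-q}L^{q/2}(n^{1-q/2}+\Delta)\to0. \tag{S2.2}$$

Since $\sum_ia_i\le s_n^2$ and $\sum_ia_i^q\le s_n^q\Delta\le s_n^q$, Hölder's inequality yields

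$$\sum_ia_i^2\le\Big(\sum_ia_i\Big)^{\frac{q-2}{q-1}}\Big(\sum_ia_i^q\Big)^{\frac1{q-1}}\le s_n^{3-\frac1{q-1}}.$$

The case $\ell=3$ of (S2.1) therefore gives the polynomial decay that Lemma 1 requires:

$$\sum_i\sup_t\mathbb E|\xi_i(t)|^3\lesssim s_n^{-1}+s_n^{-1/(q-1)}\lesssim n^{-1/(2q-2)}. \tag{S2.3}$$

*Step 2: the grid.* Let $X$ be any continuous process with $\|X(t)-X(t')\|_2\le\Lambda|t-t'|$. Let $D_k$ consist of $2^k+1$ equally spaced points of $I$, including the endpoints. Passing from $D_k$ to $D_{k+1}$ raises the maximum of $|X|$ by at most the largest of $2^k$ absolute increments, each of $L^2$ norm at most $\Lambda2^{-k}$. The expected rise is thus at most $\Lambda2^{-k/2}$. Summing,

$$\mathbb E\Big(\sup_I|X|-\max_{D_k}|X|\Big)\le4\Lambda2^{-k/2}. \tag{S2.4}$$

Because $J$ is Lipschitz, $\|\zeta_i(t)-\zeta_i(t')\|_2\lesssim b^{-2}|t-t'|$. By independence, $T=\sigma\Xi$ satisfies the same bound. The special case $T=\sqrt n\,\bar\eta_n$ shows that $|\sigma(t)-\sigma(t')|\lesssim b^{-2}|t-t'|$. Now

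$$\sigma(t)\{\Xi(t)-\Xi(t')\}=T(t)-T(t')+\{\sigma(t')-\sigma(t)\}\Xi(t'),$$

and $\sigma\gtrsim1$. So $\Xi$ satisfies the increment bound with $\Lambda\lesssim b^{-2}$. Its Gaussian analogue $G$ does too, and hence has a continuous version by Kolmogorov's criterion.

Take $D=D_k$ for the least $k$ with $2^k\ge n^2/b^4$. Then $\log|D|=O(L)$, since $\log(1/b)=O(L)$. The right side of (S2.4) is $O(1/n)$, so

$$\sup_I|\Xi|\simeq\max_D|\Xi|,\qquad\sup_I|G|\simeq\max_D|G|.$$

*Step 3: comparison.* By (S2.2) and (S2.3), Lemma 1 applies to the vectors $(\xi_i(t),-\xi_i(t))_{t\in D}$. It gives $\max_D|\Xi|\simeq\max_D|G|$, which proves the first assertion. The variances of $G$ are bounded, so a union bound gives $\max_D|G|=O_{\mathbb P}(\sqrt L)$. The relation $\simeq$ transfers this bound to $\sup_I|\Xi|$. ∎

To prove Theorem 1, take $J=K$ and $e_{ij}=\nu_i(t_{ij})+\varepsilon_{ij}$. Then $\Xi=\sqrt n\,\bar\pi_n$, and $G=\mathcal G$ has unit variances. By Lemma 2, applied to $(\mathcal G(t),-\mathcal G(t))_{t\in D}$, the variable $\max_D|\mathcal G|$ has a density bounded by $C\sqrt L$. Every sequence equivalent to it under $\simeq$ is therefore at Kolmogorov distance $o(1)$ from it. By Lemma 4 and the triangle inequality,

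$$A_n\simeq\sup_I\sqrt n\,|\bar\pi_n|\quad\Longrightarrow\quad d_K\Big(A_n,\ \sup_I|\mathcal G|\Big)\to0. \tag{S2.5}$$

Theorem 1 is the case $A_n=\sup_I\sqrt n\,|\bar\pi_n|$. ∎

### S3. Proof of Theorem 2

By (2.4), $nb\to\infty$, so the conditions of Theorem 1 hold. Put $\chi=\vartheta/\sqrt{nL}$. From (2.4) and $\vartheta^2\le2/b$ we get $b^5=O(1/n)$ and

$$b^2=O(\chi),\qquad b=o(1/L),\qquad L\chi\le\{2L/(nb)\}^{1/2}=o(1/L).$$

All orders below are uniform on $\mathcal T_b$. Let $\bar\eta_{n,1}$ be $\bar\eta_n$ with $K(u)$ replaced by $uK(u)$. The last assertion of Lemma 4, with $J(u)=u^kK(u)$, gives

$$\bar\eta_{n,1}=O_{\mathbb P}(L\chi),\qquad S_k-\mathbb ES_k=O_{\mathbb P}(L\chi),\quad k=0,1,2.$$

Also $\mathbb ES_k(t)=\int u^kK(u)f(t+bu)\,du=\kappa_kf(t)+O(b)$. Hence $S_k=\kappa_kf+o_{\mathbb P}(1/L)$, where $\kappa_0=1$, $\kappa_1=0$ and $\kappa_2>0$. In particular, the denominators in (2.1) are positive throughout $\mathcal T_b$ with probability tending to one, and $S_1/S_2=o_{\mathbb P}(1/L)$.

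Let $R_k^*=R_k-\mu S_k-b\mu'S_{k+1}$ for $k=0,1$. Taylor's formula and the uniform continuity of $\mu''$ give

$$\begin{aligned}R_0^*&=\bar\eta_n+\tfrac12b^2\mu''S_2+o(b^2)S_0=\bar\eta_n+b^2r+o_{\mathbb P}(\chi),\\R_1^*&=\bar\eta_{n,1}+O(b^2)S_0=O_{\mathbb P}(L\chi).\end{aligned}$$

Substituting in (2.1),

$$\widetilde f_b(\widehat\mu_b-\mu)=R_0^*-R_1^*S_1/S_2=\bar\eta_n+b^2r+o_{\mathbb P}(\chi).$$

By (2.2), this says that $\sup_{\mathcal T_b}|Z_b-\sqrt n\,\bar\pi_n|=o_{\mathbb P}(L^{-1/2})$. Apply (S2.5) with $A_n=\sup_I|Z_b|$. ∎

### S4. Proof of Proposition 1

This section is not needed for Theorems 1 and 2.

*The model.* Enumerate the rationals in $[0,1)$ as $x_1,x_2,\dots$. Let $O\subset\mathbb R$ be the union over $k\ge1$ of the open intervals of length $4^{-k}$ centered at the points of $x_k+\mathbb Z$. The set $O$ is open, dense and periodic, and the measure $\lambda$ of $O\cap[0,1]$ lies in $[1/4,1/3]$. Take $\mu=0$, $f=1$, standard normal errors, any kernel satisfying Assumption 3, and

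$$\nu_i(t)=\mathbb I\{t+\tau_i\in O\}-\lambda,$$

where the $\tau_i$ are i.i.d. uniform on $[0,1]$. Then $|\nu_i|\le1$, $\gamma(t,t)=\lambda(1-\lambda)$, and

$$|\gamma(t+h,s)-\gamma(t,s)|\le\mathbb E|\nu_1(t+h)-\nu_1(t)|\le2\sum_{k\ge1}\min(|h|,4^{-k})\le2|h|^{1/2}.$$

So Assumptions 1–6 hold.

*The design.* For fixed $n$, the set $\bigcap_{i\le n}(O-\tau_i)$ is open and dense. We may therefore choose a deterministic $b=b_n\le1/n$ so small that, with probability at least $1-1/n$, this set contains a closed subinterval of $[0,1]$ of length $2b$. Take $m_i=m=\lceil b^{-4}\rceil$. Then $\vartheta\asymp1$, while $\bar\sigma^2$, $V_2/b^2$ and $W$ are bounded. Thus (2.5) holds, and $\sigma\asymp1$ by (2.2).

*The two suprema.* Write $\eta_i=\eta_i^\circ+\eta_i^*$, where

$$\eta_i^\circ(t)=\mathbb E\{\eta_i(t)\mid\tau_i\}=\int_0^1K_b(u-t)\nu_i(u)\,du.$$

Given $\tau_i$, the process $\eta_i^*$ is an average of $m$ independent centered terms. Hence

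$$\|\eta_i^*(t)\|_2\lesssim1,\qquad\|\eta_i^*(t)-\eta_i^*(t')\|_2\lesssim m^{-1/2}b^{-2}|t-t'|\le|t-t'|.$$

By (S2.4) with $k=0$, both $n^{-1/2}\sum_i\eta_i^*$ and its Gaussian analogue $G^*$ have supremum norm $O_{\mathbb P}(1)$.

The processes $\eta_i^\circ$ and $\eta_i^*$ are uncorrelated. So $\sigma\mathcal G$ has the law of

$$t\mapsto\int_0^1K_b(u-t)G_\gamma(u)\,du+G^*(t),$$

where $G_\gamma$ is centered Gaussian with covariance $\gamma$ and is independent of $G^*$. The law of $G_\gamma$ does not depend on $n$, and it has continuous paths by Kolmogorov's criterion. Therefore $\sup_{\mathcal T}|\mathcal G|=O_{\mathbb P}(1)$.

On the other hand, at the midpoint of the subinterval found above, $\eta_i^\circ=1-\lambda\ge2/3$ for every $i\le n$. With probability tending to one, it follows that

$$\sup_{\mathcal T}\sqrt n\,|\bar\eta_n|\ge\tfrac23\sqrt n-O_{\mathbb P}(1).$$

Thus $\sup_{\mathcal T}\sqrt n\,|\bar\pi_n|\to\infty$ in probability, and the Kolmogorov distance tends to one. ∎
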